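# Multi-Step Bandwidth Scanning against a Static Invader of Unknown Width: A Solution within Two Slots for One-Octave and Log-Concave Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Scanner inspects one band of width $x$ per time slot until it overlaps the band of an Invader. The Invader is present from the start and does not move. His position and his width $y$ are hidden, so each failed scan is evidence about both. We solve this zero-sum game, up to a shift of two slots in the detection time $T$, in two cases. In the first, the prior of $x+y$ lies within one octave and the loss is any nondecreasing function of $T$. In the second, the loss is a weight times a nondecreasing function of $(x+y)T$, and the weighted prior of $\ln(x+y)$ is log-concave. The optimal algorithm is a deformation of the de Bruijn–Erdős sequence, obtained by water-filling over one octave. For these priors, a closed formula gives the optimal expected delay to within $5/8$ of a slot. Up to the same rounding, ignorance of the width increases the expected delay by a factor of at most $1/(2\ln^2 2)\approx1.0407$ under every prior, and one octave of uncertainty can already cost this much. We also solve, to within one slot's reward, the game in which the Invader secretly chooses his width to maximize the spectrum he steals.

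## I. Introduction

A receiver that polices a wide band can listen to only a small part of it at a time. If the width of an illegal signal is known, the receiver can space its scans so that none is wasted. In practice the width is not known. Coarse spacing then lets a narrow signal through, while fine spacing wastes scans on a wide one. Moreover, every failure makes narrow signals more likely, so the right spacing changes during the search.

Garnaev and Trappe [1], extending [2], modelled a single scan as a game between a Scanner and an Invader. They found the optimal tiling when both widths are known. They then treated uncertainty about the Invader with a linearized detection probability, and left open the exact detection probability and multi-step scanning with learning. This paper studies the multi-step problem with exact detection.

The one-step game belongs to Ruckle's family of ambush games [3], in which an infiltrator of known positive width can be reduced to a point [4]. Multi-step search games usually have a fixed set of hiding places with known detection parameters (see the survey [5]). Evenly distributed sequences have been used as security schedules in [6].

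The closest mathematical work concerns stick breaking. De Bruijn and Erdős [7] showed that the sequence $\log_2(2k-1) \bmod 1$ asymptotically minimizes the normalized largest gap on a circle. Ramshaw [8] showed that its gap structure is optimal for a wide class of measures of evenness. Finite versions and uniqueness are treated in [9], [10]. These criteria involve no prior on the size of a target. We show that a prior leads to a whole family of deformations of this sequence, and that the right member is optimal among all algorithms when the prior is regular in the sense defined below. The optimization over one octave resembles Roundy's analysis of power-of-two inventory policies [11], whose constant $1/(\sqrt2\ln2)$ is the square root of ours. One step of our proof is the classical sign-change argument for log-concave densities [12].

Section II formulates two games. In the first, solved in Section III, the Invader's width is drawn from a prior. In the second, solved in Section IV, he chooses it. Section V gives examples, Section VI discusses limitations, and the Appendix contains the proofs.

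## II. Formulation of the scanning problem

The protected band is $[0,1]$. In each slot $k=1,2,\dots$ the Scanner inspects a band $[s_k-x,s_k]$, where $x\in(0,1)$ is known to both players. The Invader occupies a fixed band $[p,p+y]\subseteq[0,1]$ with $y\in[a,b]$ and $0<a\le b<1$. He is detected in the first slot $T$ in which the bands intersect. Put
$$z=x+y,\qquad z_0=x+a,\qquad z_1=x+b,\qquad B=1+x .$$
We call $z$ the *effective width*. Detection in slot $k$ means $s_k\in[p,p+z]$. We allow any $s_k\in[0,B]$, since a protruding band can be shifted into $[0,1]$ without losing a detection. Thus the Scanner picks points of $[0,B]$, and the Invader picks a subinterval of length $z$.

Until the game ends, the Scanner observes only failures. Every algorithm, whatever learning rule it uses, is therefore a possibly random sequence $s_1,s_2,\dots$.

The Scanner pays the Invader $L(z,T)$. The *loss* $L(z,t)\ge0$ is Borel, nondecreasing in $t$, and bounded when $t$ is bounded. We define $L(z,\infty)$ as the limit. Examples are the delay $t$, the stolen spectrum $yt$, a discounted reward, and the indicator that $yt$ exceeds the size of a file.

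### A. The first game: a private width

The effective width $Z$ has a prior $q$ on $[z_0,z_1]$. The Invader learns $Z$ and chooses his position. We call the pair $(q,L)$ *regular* if one of the following holds.

**(R1)** The prior is concentrated on an octave $[\zeta,2\zeta]$. The loss is arbitrary.

**(R2)** $L(z,t)=\rho(z)w(zt)$, with $\rho$ positive and bounded and $w$ nondecreasing. Moreover $\rho(z)q(dz)=f(z)\,dz$, where $u\mapsto f(e^u)$ is log-concave on $\mathbb R$.

If $b\le x$, then (R1) holds for every prior. Condition (R2) puts no limit on the range of widths. It covers the losses $y^\beta t^\alpha$ with $\alpha>0$, $\beta\ge0$ when $y$ is uniform, as in the example of [1]. It also covers them when $Z$ has a truncated lognormal, gamma, Weibull or Pareto law.

### B. The second game: a secretly chosen width

The Invader has a capability $c\in[a,b]$, which may be known or private. He secretly chooses both a width $y\in[a,c]$ and a position.

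## III. Optimal strategies for the first game

### A. Paced scans

A *pace* is a nonincreasing function $n:(0,\infty)\to(0,\infty)$ such that
$$n(2g)=n(g)/2,\qquad \int_1^2 n(g)\,dg=B. \tag{1}$$
Its integral over every octave equals $B$, so $B\le g\,n(g)\le2B$. Informally, $n(g)$ is the slot in which a gap of length $g$ between earlier scans is halved. Put
$$\gamma(t)=\sup\{g:n(g)>t\},\qquad \Gamma(t)=\int_1^t\gamma(s)\,ds .$$
The *paced scan* draws one number $\xi$ uniformly from $[0,B)$ and uses the points
$$s_k=\xi+\Gamma(2k-1)\pmod B. \tag{2}$$
The *logarithmic pace* $n(g)=B/(g\ln 2)$ gives $\Gamma=B\log_2$, that is, a randomly rotated de Bruijn–Erdős sequence.

Let $\tau_z$ be the random time with
$$\Pr(\tau_z>t)=S(z,t):=\frac1B\int_z^{2z}(n(g)-t)_+\,dg,\qquad t\ge0. \tag{3}$$

**Theorem 1.** *For every pace, effective width $z$ and position, the scan (2) satisfies $\Pr(T>k)\le S(z,k)$ for $k=0,1,\dots$. Consequently $T-1$ is stochastically at most $\tau_z$, and*
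$$\mathbb ET\le\mathbb E\tau_z+\frac58,\qquad \mathbb E\tau_z=\frac1{2B}\int_z^{2z}n(g)^2\,dg. \tag{4}$$

### B. The optimal pace

Define
$$V_z(n)=\mathbb EL(z,\tau_z),\qquad V(n)=\int V_z(n)\,q(dz),\qquad V^*=\inf_nV(n).$$
Let $d(u)=2^{\lfloor\log_2u\rfloor}$ denote $u$ rounded down to a power of two, and put
$$K(g,s)=\mathbb E\,L\bigl(Z,\;s\,d(g/Z)\bigr).$$
A *water-filling pace* is a pace for which there is a constant $\kappa$ with
$$K(g,n(g))=\kappa\qquad\text{for all }g>0. \tag{5}$$
Throughout, $\eta$ is uniform on $(0,1)$ and independent of everything else.

**Theorem 2.**

*(a) For every $(q,L)$ the infimum $V^*$ is attained, and every water-filling pace attains it. If $L$ is continuous and strictly increasing in $t>0$, there is exactly one water-filling pace.*

*(b) Let $(q,L)$ be regular, and let the Invader choose his position uniformly. Then every scanning algorithm satisfies*
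$$\mathbb EL(Z,T+\eta)\ge V^*. \tag{6}$$
*Hence, if $T^*$ is the detection time of an optimally paced scan against any Invader strategy,*
$$\mathbb EL(Z,T^*-1)\le V^*\le\mathbb EL(Z,T+1).$$

*(c) Let $L=\rho(z)t^\alpha$, with $\alpha>0$ and $\rho$ positive and bounded. Put $\Omega(g)=\mathbb E[\rho(Z)\,d(g/Z)^\alpha]$. Then the water-filling pace is proportional to $\Omega^{-1/\alpha}$, and*
$$V^*=\frac{B^\alpha}{\alpha+1}\left(\int_1^2\Omega(g)^{-1/\alpha}dg\right)^{-\alpha}. \tag{7}$$
*If $\alpha=1$ and $(q,L)$ is regular, the upper and lower values of the game lie between $V^*-\frac12\mathbb E\rho(Z)$ and $V^*+\frac58\mathbb E\rho(Z)$.*

In particular, suppose that $Z$ lies in an octave or that $\ln Z$ has a log-concave density. Then the optimal expected number of scans is within $5/8$ of
$$\frac{1+x}{2}\left(\int_1^2\frac{dg}{\mathbb E\,2^{\lfloor\log_2(g/Z)\rfloor}}\right)^{-1}.$$
No limit in the widths is taken.

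### C. The price of not knowing the width

For the loss $\rho(z)t$, apply Theorem 2 to point masses. It shows that a Scanner who is told the width achieves, up to rounding,
$$V_0=\mathbb E\bigl[\rho(Z)B/(2Z)\bigr].$$
To compare with this benchmark, let $\Theta$ have the law
$$\Pr(\Theta>\theta)=\int_1^2\Bigl(\frac1{u\ln2}-\theta\Bigr)_+du .$$
Its mean is $1/(4\ln^22)$.

**Theorem 3.**

*(a) Under the logarithmic pace, $z(T-1)/B$ is stochastically at most $\Theta$, for every width and position.*

*(b) Let $Z$ be log-uniform on one octave and let the position be uniform. Then, under every algorithm, $Z(T+1)/B$ is stochastically at least $\Theta$.*

*(c) Let $L=\rho(z)t$ as in Theorem 2(c), and let $q$ be any prior, regular or not. Every algorithm has $\mathbb E[\rho(Z)(T+\frac12)]\ge V_0$ against a uniform position, and*
$$V^*\le\frac{V_0}{2\ln^22}.$$
*Equality holds when $\rho(z)z^{-1}q(dz)$ is proportional to the log-uniform law on an octave.*

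By (a) and (b), the logarithmic pace is minimax, up to two slots, for all nondecreasing functions of $zT$ simultaneously, as soon as the possible effective widths fill an octave. Further uncertainty adds nothing to this minimax loss.

## IV. Optimal strategies for the second game

We first show that, within an octave, paced scans suffice however the Invader selects his width.

**Theorem 4.**

*(a) Let $z_1\le2z_0$. Fix any loss and any scanning algorithm. Let $R(z)=\mathbb EL(z,T+\eta)$ for a uniformly placed Invader of effective width $z$. Then there is a single pace $n$ with $V_z(n)\le R(z)$ for all $z\in[z_0,z_1]$.*

*(b) Let $b\le x$ and $L=yt$, and let the capability $c$ be private, with an arbitrary prior. Compute the water-filling pace and $V^*$ for $Z=x+c$. This pace holds the expected loss to at most $V^*+\frac58\mathbb Ec$. By choosing $y=c$ and a uniform position, the Invader secures at least $V^*-\frac12\mathbb Ec$.*

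When the Invader's radio is wider than the Scanner's, he can gain by using only part of it. For a known capability $c$, define
$$y_*=\min\Bigl\{c,\max\Bigl\{a,\frac{c+\sqrt{cx}}2\Bigr\}\Bigr\},\qquad r=\sqrt{\frac{c\,y_*(2y_*-c+x)}{2(2y_*-c)}},$$
$$D=\ln\frac c{y_*}+\frac{2y_*-c+x}{2r},\qquad v_*=\frac{1+x}{4D^2}.$$

**Theorem 5.** *Let $c$ be known and $L=yt$. For all $x$, $a$ and $c$, the upper and lower values of the second game lie between $v_*-c/2$ and $v_*+5c/8$.*

*The Scanner guarantees the upper bound with the pace given on one octave by*
$$n(g)=\frac BD\cdot\begin{cases}1/r,&(x+c)/2\le g<x+y_*,\\[2pt] 1/(g-x),&x+y_*\le g<x+c.\end{cases} \tag{8}$$
*The Invader guarantees the lower bound with a uniform position and a width drawn from the law proportional to*
$$\Bigl(1-\frac r{y_*}\Bigr)\delta_{y_*}+\mathbf 1_{(y_*,c)}(y)\frac{dy}y+\Bigl(\frac{2r}c-1\Bigr)\delta_c. \tag{9}$$

The solution changes form at $x=c$. For $x\ge c$, the Invader uses his full width and $v_*=Bc/(2(x+c))$. For $x<c$ and $a\le(c+\sqrt{cx})/2$, put $\sigma=\sqrt{x/c}$. Then
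$$v_*=\frac{1+x}{4\left(\sigma+\ln\frac2{1+\sigma}\right)^2}.$$
In this case the Invader uses his full width with probability $\sigma/D$, and otherwise draws it log-uniformly from $[c(1+\sigma)/2,\,c]$.

## V. Numerical illustrations

Let the loss be the delay, and let $Z$ be uniform on $[z_0,\lambda z_0]$ with $1<\lambda\le2$. On $[z_0,2z_0)$ we have $\Omega(g)=(1+\Pr(Z\le g))/2$, so
$$V^*=\frac{B}{2z_0\,[\,2(\lambda-1)\ln2+2-\lambda\,]}.$$
Take $x=0.001$ and $y$ uniform on $[0.001,0.002]$. By Theorem 2, the optimal expected delay lies between $209.2$ and $210.4$ slots. The table compares several choices of pace.

| Pace | $\mathbb E\tau_Z$ |
|---|---|
| Chosen after being told the width | 202.9 |
| Water-filling | 209.7 |
| Logarithmic | 211.2 |
| Designed for the narrowest width | 219.0 |
| Designed for the widest width | 222.4 |

Independent uniform scans of $[0,B]$ need about $406$ slots on average.

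For the second game, take $x=a=0.001$ and $c=0.004$. Then $y_*=0.003$ and $v_*\approx0.403$. The Invader uses his full width with probability about $0.63$.

## VI. Discussion

For regular priors, the multi-step learning problem reduces to choosing one monotone function on one octave. The resulting algorithm needs a single random number and no online updating of beliefs.

Regularity cannot be dropped from Theorem 2(b). Let $L=zt$, and let $Z$ equal $\zeta$ or $3\zeta$ with equal probability, where $\zeta=B/(3N)$. Formula (7) gives $V^*=\frac{35}{34}\cdot\frac B2$. Now scan a randomly rotated grid of step $3\zeta$, and then the remaining points of the grid of step $\zeta$. The detection time is uniform on $\{1,\dots,B/Z\}$, so the expected loss is $B/2+\zeta$. For large $N$, trisection therefore beats every paced scan.

For irregular priors, our only optimality guarantee is the factor $1/(2\ln^22)$ of Theorem 3(c), for linear losses. The rounding terms also matter when detection takes only a few slots. Sensing errors and Invaders who move or arrive late are outside the model.

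## VII. Appendix

### A. Proof of Theorem 1

For $z,t>0$, let $A(z,t)$ be the area of $\{(g,s):g>z,\ t<s<n(g)\}$. Then
$$A(z,t)=\int_z^\infty(n(g)-t)_+dg=\int_t^\infty(\gamma(s)-z)_+ds<\infty .$$
The map $(g,s)\mapsto(2g,s/2)$ preserves area and the relation $s<n(g)$. Hence $A(z,2t)=A(2z,t)$. Subtracting both sides from $A(z,t)$ gives
$$\int_t^{2t}(\gamma(s)-z)_+ds=B\,S(z,t). \tag{10}$$
Letting $z\to0$, we obtain $\Gamma(2t)=\Gamma(t)+B$.

As in the construction of [7], the odd parts of $k,\dots,2k-1$ are exactly $1,3,\dots,2k-1$. On the circle of length $B$, the first $k$ scans are therefore the points $\xi+\Gamma(j)$ with $k\le j<2k$. Their gaps have lengths $\int_j^{j+1}\gamma$. Since $\xi$ is uniform, Jensen's inequality and (10) give
$$\Pr(T>k)=\frac1B\sum_{j=k}^{2k-1}\Bigl(\int_j^{j+1}\gamma(s)\,ds-z\Bigr)_+\le S(z,k).$$
The case $k=0$ is trivial. It follows that $\Pr(T-1>t)\le S(z,\lfloor t\rfloor+1)\le S(z,t)$.

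Integrating (3) gives the formula for $\mathbb E\tau_z$. The function $S(z,\cdot)$ is convex, and its slope rises from $-z/B$ to $0$. On a unit interval, the trapezoid rule overestimates the integral of a convex function by at most one eighth of the increase in slope. Thus
$$\mathbb ET\le\sum_{k\ge0}S(z,k)\le\mathbb E\tau_z+\frac12+\frac z{8B}\le\mathbb E\tau_z+\frac58. \qquad\blacksquare$$

### B. Proof of Theorem 2(a)

By (3),
$$V_z(n)=\frac1B\int_z^{2z}\int_0^{n(g)}L(z,t)\,dt\,dg. \tag{11}$$
This is convex in $n$. By Helly's theorem and the bounds $B\le g\,n(g)\le2B$, every sequence of paces has a subsequence converging pointwise to a pace. Both $V_z$ and $V$ converge along it, by dominated convergence. So $V^*$ is attained.

The function $g\mapsto\int_0^{n(g)}L(z,s\,d(g/z))\,ds$ is halved when $g$ is doubled, so its integral is the same over every octave. On $[z,2z)$ we have $d(g/z)=1$. Therefore
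$$V(n)=\frac1B\int_1^2\int_0^{n(g)}K(g,s)\,ds\,dg. \tag{12}$$
Suppose that $n$ satisfies (5). Since $K$ is nondecreasing in $s$, every pace $\tilde n$ satisfies
$$V(\tilde n)-V(n)\ge\frac\kappa B\int_1^2(\tilde n-n)=0 .$$

Now let $L$ be continuous and strictly increasing in $t>0$. Then $K(g,\cdot)$ is an increasing bijection from $(0,\infty)$ onto $(\mathbb EL(Z,0+),\mathbb EL(Z,\infty))$. This interval does not depend on $g$. For each $\kappa$ in it, (5) defines a function $n_\kappa$.

Since $K$ is nondecreasing in $g$ and $K(2g,s)=K(g,2s)$, the function $n_\kappa$ is nonincreasing and $n_\kappa(2g)=n_\kappa(g)/2$. The integral $\int_1^2n_\kappa$ is continuous and strictly increasing in $\kappa$, with limits $0$ and $\infty$. So it equals $B$ for exactly one $\kappa$. ∎

### C. Proof of Theorem 2(b) and (c)

Let $(q,L)$ be regular. Suppose first that a water-filling pace $n$ exists. We construct a potential on gaps which shows that, at time $t$, no scan is better than halving a gap of length $\gamma(t)$. Define
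$$m(g)=\int_{(0,g]}L\bigl(z,n(g)d(g/z)\bigr)\,q(dz),\qquad \psi_t(g)=m(g)-\int_{(0,g]}L(z,t)\,q(dz).$$
Then $m=0$ on $(0,z_0)$, and $m=\kappa$ on $[z_1,\infty)$ by (5). Both functions are bounded in $g$, because
$$n(g)d(g/z)\le 2B/z. \tag{13}$$

**Lemma 1.** *If $g/2\le h\le g$, then $\psi_{n(g)}(h)\ge\psi_{n(g)}(g)=\psi_{n(g)}(g/2)$.*

*Proof.* Put
$$\Delta(z)=L\bigl(z,n(h)d(h/z)\bigr)-L\bigl(z,n(g)d(g/z)\bigr).$$
By (5), $\int\Delta\,dq=0$. Since $d(g/z)=1$ for $z\in(h,g]$,
$$\psi_{n(g)}(h)-\psi_{n(g)}(g)=\int_{(0,h]}\Delta\,dq=:I .$$
For $h=g/2$ we have $\Delta\equiv0$, which proves the equality. It remains to show that $I\ge0$.

On $(h/2,g/2]$, the two time arguments in $\Delta$ are $n(h)\le n(g/2)$, so $\Delta\le0$. On $(g/2,h]$, they are $n(h)\ge n(g)$, so $\Delta\ge0$. Doubling $z$ halves both time arguments, so these signs repeat in every octave.

Assume (R1). If $g/2<\zeta$, the part of $q$ on $(0,h]$ is carried by $(g/2,h]$, and $I\ge0$. If $g/2\ge\zeta$, the part of $q$ on $(h,\infty)$ is carried by $(h,g]$, where $\Delta\le0$. Then $I=-\int_{(h,\infty)}\Delta\,dq\ge0$.

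Assume (R2). Then $\Delta=\rho\chi$, where
$$\chi(z)=w\bigl(z\,n(h)d(h/z)\bigr)-w\bigl(z\,n(g)d(g/z)\bigr).$$
The function $\chi$ has the signs just described and satisfies $\chi(2z)=\chi(z)$. For $z\in(h/2,h]$, put
$$P(z)=\sum_{j\le0}2^jf(2^jz),\qquad Q(z)=\sum_{k\ge1}2^kf(2^kz).$$
For $z<z'$ and $j<k$, log-concavity gives $f(2^jz)f(2^kz')\le f(2^jz')f(2^kz)$. Summing yields
$$P(z)Q(z')\le P(z')Q(z). \tag{14}$$
Let $P^-$ and $Q^-$ be the integrals of $|\chi|P$ and $|\chi|Q$ over $(h/2,g/2]$. Let $P^+$ and $Q^+$ be their integrals over $(g/2,h]$. Integrating (14) against $|\chi(z)\chi(z')|$ gives $P^-Q^+\le P^+Q^-$. Also
$$I=P^+-P^-=Q^--Q^+ .$$
If $I<0$, then $P^->P^+\ge0$ and $Q^+>Q^-\ge0$, which is a contradiction. ∎

Put $M(g)=\int_0^gm$ and $\Psi_t(g)=\int_0^g\psi_t$. For $u,v\ge0$, define
$$H_{u,v}(z)=(u+v-z)_+-(u-z)_+-(v-z)_+$$
and
$$\begin{aligned}J_t(u,v)&=\Psi_t(u+v)-\Psi_t(u)-\Psi_t(v)\\&=M(u+v)-M(u)-M(v)-\mathbb E\bigl[H_{u,v}(Z)L(Z,t)\bigr].\end{aligned} \tag{15}$$

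**Lemma 2.** *For all $t>0$ and $u,v\ge0$, we have $J_t(u,v)\le J_t(\gamma(t)/2,\gamma(t)/2)$.*

*Proof.* Write $\gamma=\gamma(t)$. For $h\le h'$, the difference $\psi_t(h')-\psi_t(h)$ is nonincreasing in $t$. If $g>\gamma$, then $t\ge n(g)$, so Lemma 1 gives
$$\psi_t(g)\le\psi_t(h)\qquad(g>\gamma,\ \ g/2\le h\le g). \tag{16}$$
If $g<\gamma$, then $t<n(g)$, so Lemma 1 gives $\psi_t(g/2)\le\psi_t(h)$ for $g/2\le h\le g$. Thus $\psi_t$ does not decrease along an upward step of ratio at most two that starts below $\gamma/2$. Passing by such steps from $u$ to $\max\{u,h/2\}$, and then to $h$, we obtain
$$\psi_t(u)\le\psi_t(h)\qquad(0<u<\gamma/2,\ \ u\le h<\gamma). \tag{17}$$

Assume $u\le v$. We move $(u,v)$ to $(\gamma/2,\gamma/2)$ along segments on which the Lipschitz function $J_t$ has a nonnegative derivative almost everywhere.

- While $u+v>\gamma$, decrease $v$. The derivative is $\psi_t(v)-\psi_t(u+v)$. If $v$ reaches $u$, decrease both, with derivative $2(\psi_t(u)-\psi_t(2u))$. Both are nonnegative by (16).
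- While $u+v<\gamma$, increase $u$. The derivative is $\psi_t(u+v)-\psi_t(u)$. If $u$ reaches $v$, increase both, with derivative $2(\psi_t(2u)-\psi_t(u))$. Both are nonnegative by (17).
- On the line $u+v=\gamma$, increase $u$ and decrease $v$ until they meet. The derivative is $\psi_t(v)-\psi_t(u)$, which is nonnegative by (17). ∎

*Integrating the bound of Lemma 2.* Fix an integer $N\ge2B/z_0$. Then $\gamma(t)\le z_0$ for $t\ge N$. By (3), the density of $\tau_z$ at $t$ is
$$\frac1B\min\{z,(\gamma(t)-z)_+\}=\frac1BH_{\gamma(t)/2,\gamma(t)/2}(z), \tag{18}$$
and it vanishes for $t\ge N$. We also have $\gamma(t)/2=\gamma(2t)$, and $M(\gamma(t))=0$ for $t\ge N$. Since $M(g)-\kappa g$ is bounded,
$$\int_\varepsilon^N\bigl[M(\gamma(t))-2M(\gamma(t)/2)\bigr]dt=\int_\varepsilon^{2\varepsilon}M(\gamma(t))\,dt=\kappa B+O(\varepsilon).$$
Letting $\varepsilon\to0$ and using (15) and (18), we get
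$$\int_0^NJ_t\bigl(\gamma(t)/2,\gamma(t)/2\bigr)\,dt=\kappa B-B\,V(n). \tag{19}$$

*Comparison with an arbitrary algorithm.* It suffices to treat a deterministic sequence. Close $[0,B]$ into a circle, and insert the point $0$ at the start of the sequence. Let $T'$ be the time at which the new sequence hits a uniformly placed arc of length $Z$. If the arc contains $0$, then $T'=1$. Otherwise it is a uniformly placed subinterval of $[0,B]$, and $T'=T+1$. Hence, given $Z$, the variable $T'-\eta$ is stochastically at most $T+\eta$.

Let $G_k$ be the list of gap lengths after $k$ points of the new sequence. Then
$$\Pr(T'>k\mid Z)=\frac1B\sum_{g\in G_k}(g-Z)_+ .$$
For $k\ge2$, the $k$-th point splits a gap into parts $u_k,v_k\ge0$. Put $u_1=v_1=B$. Since $H_{B,B}(z)=z$, we have
$$\Pr(T'=k\mid Z)=H_{u_k,v_k}(Z)/B\qquad\text{for all }k\ge1.$$

We now sum the $M$-terms of (15). The first is $M(2B)-2M(B)=\kappa B-M(B)$. Those with $2\le k\le N$ telescope to $M(B)-\sum_{g\in G_N}M(g)$. Therefore
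$$\sum_{k=1}^N\int_{k-1}^kJ_t(u_k,v_k)\,dt=\kappa B-\sum_{g\in G_N}M(g)-B\,\mathbb E\bigl[L(Z,T'-\eta);\,T'\le N\bigr]. \tag{20}$$
By (13), $M(g)\le\mathbb E[(g-Z)_+L(Z,N)]$. Consequently
$$\sum_{g\in G_N}M(g)\le B\,\mathbb E\bigl[L(Z,N);\,T'>N\bigr]\le B\,\mathbb E\bigl[L(Z,T'-\eta);\,T'>N\bigr].$$
By Lemma 2, the quantity (20) is at most (19). Hence $\mathbb EL(Z,T'-\eta)\ge V(n)=V^*$, which proves (6).

*General losses.* If no water-filling pace exists, put
$$L_\varepsilon(z,t)=\frac1\varepsilon\int_{1-\varepsilon}^1L(z,ut)\,du+\varepsilon\rho(z)\frac{zt}{1+zt},$$
with $\rho\equiv1$ in case (R1). This loss is continuous and strictly increasing in $t>0$, and $(q,L_\varepsilon)$ is regular. So (6) holds for it.

We have $L_\varepsilon\le L+\varepsilon\rho$. Also $L_\varepsilon\to L$ in $L^1(q\otimes dt)$ on $[z_0,z_1]\times[0,N]$. The densities (18) are at most $1$ and are supported in $[0,N]$. Thus the values $V(n)$ for $L_\varepsilon$ converge to those for $L$, uniformly in $n$. Letting $\varepsilon\to0$ gives (6). The rest of (b) follows from Theorem 1.

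*Part (c).* Here $K(g,s)=s^\alpha\Omega(g)$, so (5) gives $n=(\kappa/\Omega)^{1/\alpha}$. By (12), $V^*=\kappa/(\alpha+1)$, and the normalization (1) gives (7). For $\alpha=1$, the two bounds are (6) and (4). ∎

### D. Proof of Theorem 3

For the logarithmic pace, (3) shows that $z\tau_z/B$ has the law of $\Theta$ for every $z$. So (a) follows from Theorem 1.

Let $Z$ be log-uniform on an octave. The fractional part of $\log_2(g/Z)$ is then uniform, so the law of $Z\,d(g/Z)/g$ does not depend on $g$. Hence the logarithmic pace satisfies (5) for every loss $w(zt/B)$, and $V^*=\mathbb Ew(\Theta)$. Taking $w=\mathbf 1_{(\theta,\infty)}$ in (6) proves (b).

For (c), formula (7) gives the value $\rho(z)B/(2z)$ for a point mass at $z$. Apply (6) to each point mass and integrate over $q$ to obtain the lower bound. The logarithmic pace has
$$V(n)=2V_0\,\mathbb E\Theta=\frac{V_0}{2\ln^22},$$
which bounds $V^*$. For the stated prior, the argument of the previous paragraph shows that this pace satisfies (5), so equality holds. ∎

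### E. Proof of Theorem 4

(a) Take finitely many effective widths $\zeta_1,\dots,\zeta_j$ at which $R$ is finite, and consider
$$C=\{\omega\in\mathbb R^j:\ \text{some pace } n \text{ has } V_{\zeta_i}(n)\le\omega_i \text{ for all } i\}.$$
This set is closed under increasing coordinates. It is convex and closed, by the convexity and compactness established in Appendix B. If $(R(\zeta_i))_i\notin C$, separation gives probabilities $q_i$ with
$$\sum_iq_iR(\zeta_i)<\min_n\sum_iq_iV_{\zeta_i}(n).$$
This prior satisfies (R1), so the inequality contradicts (6).

The closed sets $\{n:V_z(n)\le R(z)\}$ therefore have the finite intersection property. The paces form a compact subset of $L^1(1,2)$, so these sets have a common element.

(b) By (4) and (1),
$$\frac{d}{dz}\mathbb E\tau_z=-\frac{n(z)^2}{4B}\quad\text{almost everywhere}. \tag{21}$$
Since $n\ge n(z)/2$ on $[z,2z]$, we also have $\mathbb E\tau_z\ge z\,n(z)^2/(8B)$. So the derivative of $y\,\mathbb E\tau_{x+y}$ in $y$ is at least $(x-y)n(z)^2/(8B)$, which is nonnegative for $y\le x$.

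By Theorem 1, an Invader of capability $c$ thus gains at most $c\,\mathbb E\tau_{x+c}+5c/8$. Averaging over $c$ gives the upper bound. Since $x+c\in[x,2x]$, condition (R1) holds, and (6) gives the lower bound. ∎

### F. Proof of Theorem 5

We have $y_*>c/2$ and $r^2\ge cy_*/2$, so $r\ge c/2$. The sign of $y_*-r$ is that of $(2y_*-c)^2-cx$. Hence
$$y_*<c\ \Rightarrow\ r\le y_*,\qquad\qquad y_*>a\ \Rightarrow\ r\ge y_*. \tag{22}$$
It follows that (8), extended by $n(2g)=n(g)/2$, is nonincreasing, and that (9) is a positive measure. (When $y_*=c$, the two atoms merge into one of mass $r/c$.)

The constant part of (8) has length $\ell=(2y_*-c+x)/2$. So the definition of $D$ gives the normalization (1), and the definition of $r$ gives $\ell/r^2=2/c-1/y_*$.

*The Scanner's guarantee.* By (4) and (1),
$$\mathbb E\tau_{x+c}=\frac1{4B}\int_{(x+c)/2}^{x+c}n(g)^2dg=v_*\Bigl(\frac\ell{r^2}+\frac1{y_*}-\frac1c\Bigr)=\frac{v_*}c .$$
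Then (21) gives $\mathbb E\tau_{x+y}=v_*/y$ for $y\in[y_*,c]$.

Smaller widths are available only if $y_*>a$, in which case $r\ge y_*$ by (22). For $y<y_*$ with $x+y\ge(x+c)/2$, (21) gives
$$\mathbb E\tau_{x+y}=v_*\Bigl(\frac1{y_*}+\frac{y_*-y}{r^2}\Bigr)\le v_*\frac{2y_*-y}{y_*^2}\le\frac{v_*}y .$$
For smaller $z=x+y$, double $z$ until it enters $[(x+c)/2,\,x+c]$. Doubling preserves $z\,\mathbb E\tau_z$ and increases $y/z=1-x/z$. Thus $y\,\mathbb E\tau_{x+y}\le v_*$ for all $y\in[a,c]$. Theorem 1 now bounds the Invader's gain by $v_*+5c/8$.

*The Invader's guarantee.* Let $Y$ have the law (9), multiplied by its normalizing constant $C_0$. Then $\mathbb EY=C_0r$, and $Z=x+Y$ lies in the octave $((x+c)/2,\,x+c]$. For $(x+c)/2\le g<x+c$,
$$\Omega(g)=\tfrac12\mathbb EY+\tfrac12\mathbb E[Y;\,Y\le g-x]=\frac{C_0}2\cdot\begin{cases}r,&g<x+y_*,\\ g-x,&g\ge x+y_*.\end{cases}$$
So $n\Omega$ is constant, and (8) is the water-filling pace for this prior. Its value is $V^*=v_*$, because $y\,\mathbb E\tau_{x+y}=v_*$ on $[y_*,c]$. By (R1) and (6), every algorithm satisfies
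$$\mathbb E[YT]\ge v_*-\tfrac12\mathbb EY\ge v_*-c/2. \qquad\blacksquare$$

## References

[1] A. Garnaev and W. Trappe, "Optimal scanning bandwidth strategy incorporating uncertainty about adversary's characteristics," *EAI Endorsed Transactions on Mobile Communications and Applications*, vol. 14, no. 5, 2014. arXiv:1502.04676.

[2] A. Garnaev, W. Trappe, and C.-T. Kung, "Optimizing scanning strategies: Selecting scanning bandwidth in adversarial RF environments," in *Proc. CROWNCOM*, 2013. arXiv:1310.7247.

[3] W. H. Ruckle, *Geometric Games and Their Applications*. Pitman, 1983.

[4] V. Baston and K. Kikuta, "An ambush game with a fat infiltrator," *Operations Research*, vol. 57, 2009.

[5] T. Lidbetter, "A review of minimum cost box searching games," arXiv:2502.10551, 2025.

[6] D. Kempe, L. J. Schulman, and O. Tamuz, "Quasi-regular sequences and optimal schedules for security games," arXiv:1611.07169, 2016.

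[7] N. G. de Bruijn and P. Erdős, "Sequences of points on a circle," *Proc. Kon. Ned. Akad. Wetensch.*, vol. 52, pp. 14–17, 1949.

[8] L. Ramshaw, "On the gap structure of sequences of points on a circle," *Indagationes Mathematicae*, vol. 81, pp. 527–541, 1978.

[9] M. Boshernitzan and J. Chaika, "The densest sequence in the unit circle," arXiv:0906.0045, 2009.

[10] J.-T. Brethouwer, A. Buijsrogge, R. Fokkink, and V. Jandhyala, "Finite stick-breaking sequences," arXiv:2610.05067, 2026.

[11] R. Roundy, "98%-effective integer-ratio lot-sizing for one-warehouse multi-retailer systems," *Management Science*, vol. 31, pp. 1416–1430, 1985.

[12] S. Karlin, *Total Positivity*. Stanford University Press, 1968.
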